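# BOOTSTRAP OF A SYMMETRIC STATISTIC WITH RESAMPLE SIZE $o(n)$: AN EXACT SERIES TEST

Claude

*Autonomous unpublished manuscript*

Let $h$ be a bounded symmetric function of $m$ observations. Let $r(N)$ be the worst case Rademacher average, at sample size $N$, of the functions obtained by freezing some arguments of $h$. We prove that for every data set of size $n\ge 2m$, the averages of $h$ over resamples drawn with and without replacement differ by at most $24\sum_{j\ge0} r(L^{2^j})$, where $L=\lfloor n/m\rfloor$. Hence, for i.i.d. data, a nonincreasing bound $\rho$ on $r$ guarantees consistency of the $m$ out of $n$ bootstrap for all $m=o(n)$ if $\sum_j\rho(2^{2^j})<\infty$. If the series diverges and $N^{-1/4}\le\rho(N)\to0$, some statistics obeying the bound make the bootstrap fail. On every suitably measurable, translation invariant class of sets of Vapnik–Chervonenkis dimension $2\le d<\infty$, the bootstrap estimates the law of a sum of $m$ terms at the minimax rate $\min\{1,(dm/n)^{1/2}\}$. It is also strongly consistent there, simultaneously for all $m$ up to any bound that is $o(n/\log\log n)$. No moment conditions are imposed.

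*AMS subject classifications.* Primary 62G09; secondary 60E15, 60F15.

*Key words and phrases.* Bootstrap, subsampling, Glivenko–Cantelli class, Rademacher average, infinite variance.

## 1. Introduction.

Athreya [2] showed that the bootstrap distribution of the mean has a random limit when the population is attracted to a nonnormal stable law; see also Knight [10] and Hall [8]. He closed by suggesting a different resample size $m$ and asking what this costs. Taking $m=o(n)$ has since become the usual response to bootstrap failure, for many statistics besides the mean.

For resampling *without* replacement there is a general theory. Politis and Romano [15] showed that subsampling estimates the law of an arbitrary statistic of $m$ observations whenever $m/n\to0$. Romano and Shaikh [16] treated uniformity in the population, and Minsker and Yao [14] give deviation inequalities for the associated $U$-processes.

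Resampling *with* replacement inherits this theory when $m^2/n\to0$, because a resample then rarely contains ties. For larger $m$ it can fail, since a statistic may detect the ties. Bickel, Götze and van Zwet [3], whose work is the closest to ours, sort the resamples by their pattern of ties and take insensitivity to ties as a hypothesis. For sums, the range $m=o(n)$ has been reached through convergence to infinitely divisible laws; see Arcones and Giné [1] and del Barrio, Janssen and Pauly [5].

We ask which statistics are unable to detect the ties, whatever the population. Freezing some arguments of a statistic produces a class of functions of the remaining ones. We find that a uniform law of large numbers for these classes is almost enough. A rate $(\log\log N)^{-a}$ suffices if $a>1$ and does not suffice if $a=1$, and the boundary is given by a series test. The underlying inequality holds for every data set. For sums we also show that the cost is an effective sample size of $n/m$, which in the worst case no estimator can improve.

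The proof combines the decomposition by ties in [3] with the symmetrization of Vapnik and Chervonenkis [19]. Comparing a point already in the sample with a fresh one is also familiar from the study of generalization error (Bousquet and Elisseeff [4]). Here that comparison is applied to whole blocks of tied observations, on a geometric scale of multiplicities. Sisask [17] used the Vapnik–Chervonenkis (VC) dimension of translates for a different question about convolutions.

Section 2 states the results, Sections 3 to 5 prove them, and Section 6 discusses their scope. Standard tools are collected in the Appendix.

## 2. The results.

Let $x_1,\dots,x_n$ be points of a measurable space $\mathcal X$, and let $h:\mathcal X^m\to[0,1]$ be symmetric and measurable. We *assume throughout that* $n\ge2m$, and put $L=\lfloor n/m\rfloor$. The letters $c$ and $C$ denote positive absolute constants.

Let $Vh$ be the average of $h(x_{i_1},\dots,x_{i_m})$ over all $n^m$ choices of indices. Let $Uh$ be the average over choices of distinct indices. When the data $X_1,\dots,X_n$ are i.i.d. with law $F$, these are the bootstrap and subsampling estimates of $F^mh=Eh(X_1,\dots,X_m)$.

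The *sections of length $k$* of $h$ are the functions $u\mapsto h(u,z)$ on $\mathcal X^k$, for $z\in\mathcal X^{m-k}$. With independent fair signs $\varepsilon_i$, define

$$r_h(N)=\max_{1\le k\le m}\ \sup_{u_i,v_i\in\mathcal X^k}\ E\sup_{z\in\mathcal X^{m-k}}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\{h(u_i,z)-h(v_i,z)\}\Big|. \tag{2.1}$$

By symmetrization, $r_h(N)$ bounds the mean error in the law of large numbers over the sections of a given length, under any distribution.

**THEOREM 1.** *For every such $h$ and all $x_1,\dots,x_n$,*

$$|Vh-Uh|\le24\sum_{j\ge0:\ 2^j\le m}r_h\big(L^{2^j}\big). \tag{2.2}$$

The inequality is deterministic. Thus $h$ may involve centering and scaling constants computed from the data, and $m$ may be chosen from the data.

One might expect that only the first term in (2.2) matters. The next result shows that the whole series does.

**THEOREM 2.** *Let $\rho$ be nonincreasing on the positive integers, with $\rho(N)\to0$, and consider the condition*

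$$\sum_{j\ge0}\rho\big(2^{2^j}\big)<\infty. \tag{2.3}$$

(a) *If* (2.3) *holds and the data are i.i.d. with law $F$, then $E|Vh-F^mh|\to0$ as $m/n\to0$, uniformly over all $\mathcal X$, all $F$ and all $h$ with $r_h\le\rho$.*

(b) *Suppose that* (2.3) *fails and $\rho(N)\ge N^{-1/4}$ for all $N$. Let the data be i.i.d. with the uniform law $F$ on $[0,1)$. There are sizes $m_\nu,n_\nu$ with $m_\nu/n_\nu\to0$, and symmetric measurable $h_\nu:[0,1)^{m_\nu}\to[0,1]$ with $r_{h_\nu}\le\rho$, such that*

$$F^{m_\nu}h_\nu\to0\quad\text{and}\quad Vh_\nu\to\tfrac12\ \text{ in probability}.$$

The lower bound on $\rho$ in (b) is mild, since adding $N^{-1/4}$ to $\rho$ does not affect (2.3).

We turn to distribution functions. Say that a real symmetric statistic $T$ on $\mathcal X^m$ has *section dimension at most $d$*, where $d\ge1$, if for each fixed $t$ and $k$ the sets

$$\{u\in\mathcal X^k:T(u,z)\le t\},\qquad z\in\mathcal X^{m-k},$$

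form a class of VC dimension at most $d$. We identify events with their indicators.

**COROLLARY 1.** *If $T$ has section dimension at most $d$, then for every data set*

$$\sup_t|V\{T\le t\}-U\{T\le t\}|\le C(dm/n)^{1/2}. \tag{2.4}$$

*For i.i.d. data with any law $F$, and any $\eta>0$,*

$$P\Big(\sup_t|V\{T\le t\}-F^m\{T\le t\}|>C(dm/n)^{1/2}+\eta\Big)\le e^{-2L\eta^2}. \tag{2.5}$$

**COROLLARY 2.** *Let the data be i.i.d., let $T_m$ have section dimension at most $d_m$, and suppose that $\tau_n(T_n-\theta)$ has a continuous limiting distribution function $G$, where $\tau_n>0$. If $m\to\infty$, $\tau_m/\tau_n\to0$ and $d_mm/n\to0$, then the bootstrap distribution function of $\tau_m(T_m^*-T_n)$ converges uniformly to $G$ in probability. Here $T_m^*$ is $T_m$ evaluated on the resample.*

The section dimension depends only on the form of the statistic, as the following examples show.

1. For a sum of real observations the sections are nested sets, so $d=1$. This covers the statistic of [2], which is centered at the sample mean and scaled by the sample maximum.
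2. Let $T=\inf\{\theta:\sum\psi(x_i,\theta)\le0\}$ be finite, with $\psi$ nonincreasing and right continuous in $\theta$. Then $\{T\le t\}=\{\sum\psi(x_i,t)\le0\}$, so $d=1$. Quantiles, expectiles and Huber's estimator are of this type.
3. Let $T$ be a fixed semialgebraic function of finitely many sums $\sum_if_l(x_i)$, maxima $\max_ig_l(x_i)$ and real parameters, which may include $m$. The fibres of a semialgebraic set form a VC class (Laskowski [11]), so $d$ is bounded independently of $m$. Student's statistic is an example.
4. For the largest coordinate of a sum in $R^p$, the sections are inverse images of orthants, so $d\le p$.
5. Suppose each event $\{T\le t\}$ can be decided in one deterministic pass through the data with $b$ bits of memory. Reading $z$ first shows that there are at most $2^b$ sections of each length, so $d\le b$.

For sums we can compare the bootstrap with all other estimators. Let $S$ be a commutative semigroup with a zero and measurable addition. Let $\mathcal F$ be a class of measurable functions from $S$ to $[0,1]$ that is *translation invariant*: if $f\in\mathcal F$ and $s\in S$, then $f(\cdot+s)\in\mathcal F$. For measurability, assume that each member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass. Put $\|\mu\|=\sup_{f\in\mathcal F}|\int f\,d\mu|$ and

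$$r_{\mathcal F}(N)=\sup_{u_i,v_i\in S}E\Big\|\frac1N\sum_{i=1}^N\varepsilon_i(\delta_{u_i}-\delta_{v_i})\Big\|,\qquad R(L)=\sum_{j\ge0}r_{\mathcal F}\big(L^{2^j}\big).$$

Let $F_n$ be the empirical law of an i.i.d. sample from $F$. The bootstrap estimates the convolution power $F^{*m}$ by $F_n^{*m}$.

**THEOREM 3.** *With the infimum over all estimators $\hat H$ based on $X_1,\dots,X_n$, and the suprema over all laws $F$ on $S$,*

$$\frac{r_{\mathcal F}(L)}{32}\le\inf_{\hat H}\sup_FE\|\hat H-F^{*m}\|\le\sup_FE\|F_n^{*m}-F^{*m}\|\le25R(L). \tag{2.6}$$

*If $\mathcal F$ is a class of sets of VC dimension $d$, $2\le d\le\infty$, then both risks in* (2.6) *lie between $c\min\{1,(dm/n)^{1/2}\}$ and $C\min\{1,(dm/n)^{1/2}\}$.*

The class need not be a Donsker class. For the bounded Lipschitz metric on a torus of dimension $p\ge3$, the quantity $r_{\mathcal F}(N)$ has the order $N^{-1/p}$ of the worst case empirical Wasserstein distance (see [7]). The bootstrap therefore attains the minimax order $(m/n)^{1/p}$.

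**THEOREM 4.** *In the setting of Theorem 3, suppose that $r_{\mathcal F}$ satisfies* (2.3). *Let $M_n$ be positive integers with $M_n(\log\log n)/n\to0$. Then for every $F$,*

$$\max_{m\le M_n}\|F_n^{*m}-F^{*m}\|\to0\quad\text{almost surely}.$$

The same growth condition appears in [1], for regular deterministic resample sizes and populations attracted to a stable law.

## 3. Proof of Theorem 1.

We may assume $m\ge2$. Write $r=r_h$. An average of $N+1$ terms is the mean of its leave-one-out averages, so $r$ is nonincreasing. Taking $u_{N+1}=v_{N+1}$ in (2.1) shows that $Nr(N)$ is nondecreasing. Hence

$$r(N)\le r(N')(1+N'/N)\qquad\text{for all }N,N'\ge1. \tag{3.1}$$

A *pattern* is a partition $\lambda=(\lambda_1,\dots,\lambda_\ell)$ of the integer $m$. Choose distinct indices $I_1,\dots,I_\ell$ uniformly at random. Let $U_\lambda$ be the expected value of $h$ at the tuple in which $x_{I_i}$ is repeated $\lambda_i$ times. Then $Uh=U_{(1,\dots,1)}$.

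Let $K_b$ be the number of indices drawn exactly $b$ times in a bootstrap resample. Let $\Lambda$ be the pattern with $K_b$ parts equal to $b$ for each $b\ge1$. By symmetry, $Vh=EU_\Lambda$.

We cut $\Lambda$ down to $(1,\dots,1)$ in stages $j=J,J-1,\dots,0$, where $2^J<m\le2^{J+1}$. Put $a_0=1$, and $a_j=2^{j-1}$ for $j\ge1$. A *step* of stage $j$ replaces every part $b>2^j$ by the two parts $a_j$ and $b-a_j$. Stage $0$ consists of one step, and every other stage of two. By induction, all parts are at most $2^{j+1}$ before stage $j$ and at most $2^j$ after it.

Consider a step of stage $j$ and write $a=a_j$. Let $t$ be the number of parts that it cuts, and $s$ the number of parts equal to $a$ just before it. Every part being cut is a fragment of an original part exceeding $2^j$. No part of size $a$ has yet been cut. Therefore

$$t\le\sum_{b>2^j}bK_b,\qquad s\ge K_a. \tag{3.2}$$

If $t=0$, the step changes nothing. Otherwise, by Proposition 1 below, it changes $U_\lambda$ by at most $r(N)$, where $N=1+\lfloor s/t\rfloor\ge(s+1)/t$. By (3.1) and (3.2), in either case the change is at most

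$$r(L^a)\Big(1+L^a\sum_{b>2^j}\frac{bK_b}{K_a+1}\Big). \tag{3.3}$$

In this sum $i=b-a$ is at least $a$. Also

$$\frac{b\,a!}{b!}=\frac{a!}{(a+i-1)!}\le\frac1{i!},\qquad\frac m{n-m}\le\frac1{L-1}\le\frac2L.$$

Proposition 2 below now gives

$$E\sum_{b>2^j}\frac{bK_b}{K_a+1}\le\sum_{i\ge a}\frac{(2/L)^i}{i!}\le7L^{-a}.$$

So (3.3) has expectation at most $8r(L^a)$. Adding over the steps,

$$|Vh-Uh|\le8r(L)+16\sum_{j=1}^Jr\big(L^{2^{j-1}}\big),$$

which implies (2.2). We now supply the two propositions.

**PROPOSITION 1.** *Suppose that $\lambda$ has $s\ge0$ parts equal to $a$, and that $b_1,\dots,b_t$, $t\ge1$, are parts of $\lambda$ exceeding $a$. Form $\lambda'$ by replacing each $b_l$ with $a$ and $b_l-a$. Then*

$$|U_\lambda-U_{\lambda'}|\le r(N),\qquad N=1+\lfloor s/t\rfloor.$$

PROOF. Let $\lambda$ have $\ell$ parts. Set aside $b_1,\dots,b_t$ and $(N-1)t$ of the parts equal to $a$. Call the other $\ell-Nt$ parts *passive*.

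Draw, uniformly and without replacement, one index for each passive part and $2N$ ordered blocks $B_{i,+},B_{i,-}$, $1\le i\le N$, of $t$ indices each. This is possible because it takes $\ell+Nt\le2\ell\le2m\le n$ indices.

For a block $B=(j_1,\dots,j_t)$, let $w(B)$ be the tuple in which $x_{j_l}$ is repeated $b_l-a$ times. Its length $k=\sum_l(b_l-a)$ does not depend on $B$. For $\varepsilon\in\{-1,1\}^N$, define $z(\varepsilon)\in\mathcal X^{m-k}$ as follows. It contains $a$ copies of each observation indexed by $B_{1,\varepsilon_1},\dots,B_{N,\varepsilon_N}$, together with the observations assigned to the passive parts, with their multiplicities.

Fix $i$ and $\varepsilon$. In the tuple $(w(B_{i,\varepsilon_i}),z(\varepsilon))$, the indices of $B_{i,\varepsilon_i}$ have multiplicities $b_1,\dots,b_t$, so the pattern is $\lambda$. In the tuple $(w(B_{i,-\varepsilon_i}),z(\varepsilon))$, the two pieces share no index, so the pattern is $\lambda'$. Taking expectations over the indices,

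$$U_\lambda-U_{\lambda'}=E\,\varepsilon_i\{h(w(B_{i,+}),z(\varepsilon))-h(w(B_{i,-}),z(\varepsilon))\}.$$

Average this identity over $i$ and $\varepsilon$, and condition on the indices. The tuples $u_i=w(B_{i,+})$ and $v_i=w(B_{i,-})$ do not depend on $\varepsilon$, and $z(\varepsilon)$ does not depend on $i$. Replacing $z(\varepsilon)$ by a supremum over $z$ gives the bound $r(N)$, by (2.1). □

**PROPOSITION 2.** *For $1\le a<b\le m$,*

$$E\frac{K_b}{K_a+1}\le\frac{a!}{b!}\Big(\frac m{n-m}\Big)^{b-a}.$$

PROOF. The vector $(K_0,K_1,\dots,K_m)$ takes each value $\kappa$ with $\sum\kappa_l=n$ and $\sum l\kappa_l=m$ with probability

$$p(\kappa)=\frac{n!\,m!}{n^m\prod_{l\ge0}\kappa_l!\,(l!)^{\kappa_l}}.$$

If $\kappa_b\ge1$, form $\kappa'$ by replacing one part $b$ with one part $a$ and $b-a$ further parts equal to $1$. This lowers $\kappa_0$ by $b-a$. The map $\kappa\mapsto\kappa'$ is injective, and $\kappa_1'\le m$ and $\kappa_0'\ge n-m$.

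We compute $p(\kappa)/p(\kappa')$ one change at a time. Removing the part $b$ contributes the factor $1/(\kappa_b\,b!)$. Adding the part $a$ contributes $(\kappa_a+1)\,a!$. The further unit parts contribute at most $m^{b-a}$, and the change in $\kappa_0$ contributes at most $(n-m)^{-(b-a)}$. This is valid also for $a=1$. Thus

$$\frac{\kappa_b}{\kappa_a+1}\,p(\kappa)\le\frac{a!}{b!}\Big(\frac m{n-m}\Big)^{b-a}p(\kappa'),$$

and we sum over $\kappa$. □

PROOF OF THE COROLLARIES. For $h=\{T\le t\}$, Theorem B(i) of the Appendix gives $r_h(N)\le C(d/N)^{1/2}$. Since $L\ge\max\{2,n/(2m)\}$, Theorem 1 yields (2.4).

Next apply Theorem A to the sets $\{T\le t\}$ with $t$ rational. They are nested, so the quantity $g$ of that theorem is at most $CL^{-1/2}$, by symmetrization and Theorem B(i). Together with (2.4), this proves (2.5).

For Corollary 2, let $G_m$ be the distribution function of $\tau_m(T_m-\theta)$. By (2.5), the bootstrap distribution function at $x$ equals $G_m(x+\tau_m(T_n-\theta))+o_P(1)$, uniformly in $x$. Finally, $G_m\to G$ uniformly and $\tau_m(T_n-\theta)\to0$ in probability. □

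## 4. Proof of Theorem 2.

By Theorems 1 and A,

$$E|Vh-F^mh|\le24\sum_{j\ge0}\rho\big(L^{2^j}\big)+L^{-1/2}.$$

If $L\ge2^{2^i}$, the sum is at most $\sum_{j\ge i}\rho(2^{2^j})$. This proves (a).

For (b) we use statistics that measure the logarithm of the large multiplicities in a sample. Joining two samples can at most double these multiplicities, which keeps the sections simple.

*The building blocks.* For $j\ge3$ put

$$q=2^j,\qquad B=B_j=2^{q^2},\qquad N_j=B_j^{16}=2^{2^{2j+4}}.$$

Let $m$ be a multiple of $B$, and put $t=m/B$ and $D=mB^2$. Divide $[0,1)$ into $D$ equal intervals. For a tuple $u$ of any length, let $y_i(u)$ be the number of its entries in the $i$th interval. Define

$$\psi(u)=\frac1t\max_{|I|=t}\sum_{i\in I}\min\{y_i(u),q\}=\sum_{l=1}^q\min\Big\{1,\ \frac1t\sum_{i=1}^D1\{y_i(u)\ge l\}\Big\} \tag{4.1}$$

and $\phi_j(u)=\log_2\max\{1,\psi(u)\}$. Then $0\le\phi_j\le j$. Regard $\phi_j$ as a function of $m$ arguments and define $r_{\phi_j}$ by (2.1). We claim that

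$$r_{\phi_j}(N)\le1+jN^{-1/2}\quad\text{for all }N,\qquad r_{\phi_j}(N)\le N^{-1/4}\quad\text{for }N\ge N_j. \tag{4.2}$$

The first expression in (4.1) gives $\max\{\psi(u),\psi(z)\}\le\psi(u,z)\le\psi(u)+\psi(z)$. Hence

$$0\le\phi_j(u,z)-\max\{\phi_j(u),\phi_j(z)\}\le1.$$

It follows that $\phi_j(u_i,z)-\phi_j(v_i,z)$ is within $1$ of

$$\int_{\phi_j(z)}^j\big(1\{\phi_j(u_i)>s\}-1\{\phi_j(v_i)>s\}\big)\,ds.$$

Multiply by $\varepsilon_i/N$, sum over $i$, take the absolute value inside the integral, and extend the range to $[0,j]$. The result does not depend on $z$, and its integrand has expectation at most $N^{-1/2}$. This proves the first bound in (4.2).

For the second bound we use the second expression in (4.1) and the averages $\mathcal A$ of Theorem B. As $z$ varies, $u\mapsto1\{y_i(u)+y_i(z)\ge l\}$ runs through at most $q+1$ functions. This class therefore has $\mathcal A\le2qN^{-1/2}$. Summing over $i$ and dividing by $t$ multiplies the bound by $D/t=B^3$. By Theorem B(ii), truncation at $1$ costs a factor $2$. Summing over $l$ costs a factor $q$, and applying $\log_2\max\{1,\cdot\}$ costs a factor $3$. Separating the $u_i$ from the $v_i$ in (2.1) costs a further factor $2$. Thus

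$$r_{\phi_j}(N)\le24q^2B^3N^{-1/2}\le B^4N^{-1/2},$$

which is at most $N^{-1/4}$ for $N\ge B^{16}$. This proves (4.2).

*Behaviour under $F$.* By (4.1), $(\psi-1)^+\le t^{-1}\sum_i\binom{y_i}2$. Hence

$$F^m\phi_j\le\frac1{\log2}\cdot\frac{m^2}{2tD}\le\frac1{B_j}. \tag{4.3}$$

*Behaviour under the bootstrap.* Fix $j$ and an integer $L$ with $2\le L\le q$. Let $n=Lm$ and $m\to\infty$. Let $W$ count the indices $i\le n$ that are drawn at least $q$ times and for which no other observation lies in the interval containing $X_i$. With $\Pi$ a Poisson variable of mean $1/L$,

$$\frac{EW}m\to L\,P(\Pi\ge q)\,e^{-L/B^2}\ge e^{-2}q^{-2q}>\frac1B.$$

The last inequality holds because $Bq^{-2q}=2^{q(q-2j)}\ge2^{16}$.

Now $W$ is a function of the $n$ observations and the $m$ resampled indices, which are independent. Changing one of them changes $W$ by at most $3$. The bounded differences inequality [13] gives $P(W\ge t)\to1$. When $W\ge t$, at least $t$ intervals contain $q$ or more entries of the resample, so $\psi=q$. Therefore

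$$P(\phi_j=j\text{ on the resample})\to1. \tag{4.4}$$

*The statistic.* Put $c_j=\rho(N_j)$. Then $c_j\downarrow0$. Since $\rho$ is monotone and (2.3) fails, $\sum c_j=\infty$. Consequently, for each $\nu\ge3$,

$$\sum_{j\ge\nu}j(c_j-c_{j+1})\ge\sum_{j\ge\nu}c_j=\infty.$$

We can therefore choose $J$ and weights $w_\nu,\dots,w_J$ with

$$0\le w_j\le c_j-c_{j+1},\qquad\sum_{j=\nu}^Jjw_j=1.$$

For $m$ a multiple of $B_J$, put $n=2^\nu m$ and $h_\nu=\frac12\sum_{j=\nu}^Jw_j\phi_j$. Then $0\le h_\nu\le\frac12$. By (4.2) and telescoping,

$$2r_{h_\nu}(N)\le\sum_{j:\,N_j>N}w_j+N^{-1/4}\sum_jjw_j\le\rho(N)+N^{-1/4}\le2\rho(N).$$

By (4.3), $F^mh_\nu\le1/B_\nu$. By (4.4) with $L=2^\nu$, we may take $m=m_\nu$ so large that $EVh_\nu\ge\frac12-\frac1\nu$. Since $Vh_\nu\le\frac12$, part (b) follows. □

## 5. Proofs of Theorems 3 and 4.

Write $r=r_{\mathcal F}$, which is nonincreasing as in Section 3. Translation invariance gives

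$$\|\mu*Q\|\le\|\mu\| \tag{5.1}$$

for every finite signed measure $\mu$ and probability measure $Q$. For $f\in\mathcal F$ put $h_f=f(x_1+\dots+x_m)$. Translation invariance also gives $r_{h_f}\le r$. Define

$$\Delta(n,m)=\|F_n^{*m}-F^{*m}\|,\qquad Z(n,m)=\sup_f|Uh_f-F^mh_f|.$$

By Theorem 1,

$$\Delta(n,m)\le Z(n,m)+24R(L). \tag{5.2}$$

Theorem A applies to $Z(n,m)$, with $g\le r(L)$ by symmetrization.

PROOF OF THEOREM 3. The upper bound follows from (5.2) and Theorem A.

For the lower bound fix $u_i,v_i\in S$, $1\le i\le L$, and let $p=1/(4m)$. Put $s_i(1)=u_i$ and $s_i(-1)=v_i$. For $\sigma\in\{-1,1\}^L$ let

$$F_\sigma=(1-p)\delta_0+\frac pL\sum_{i=1}^L\delta_{s_i(\sigma_i)}.$$

We have

$$F_\sigma^{*m}-F_\tau^{*m}=m(F_\sigma-F_\tau)*Q,\qquad Q=\frac1m\sum_{l=0}^{m-1}F_\sigma^{*l}*F_\tau^{*(m-1-l)}.$$

Since $(1-p)^{m-1}\ge\frac34$, we can write $Q=\frac34\delta_0+\frac14Q'$ with $Q'$ a probability measure. By (5.1),

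$$\|F_\sigma^{*m}-F_\tau^{*m}\|\ge\frac m2\|F_\sigma-F_\tau\|. \tag{5.3}$$

Let $\sigma$ be uniformly distributed. Independently of $\sigma$, draw $n$ i.i.d. labels, equal to $0$ with probability $1-p$ and to each of $1,\dots,L$ with probability $p/L$. Let label $0$ produce the observation $0$, and label $i$ the observation $s_i(\sigma_i)$. Given $\sigma$, this is a sample from $F_\sigma$.

Let $\xi_i$ indicate that label $i$ is never drawn. The $\xi_i$ have a common mean, which is at least $1-np/L\ge\frac12$. Form $\tau$ from $\sigma$ by reversing the signs with $\xi_i=1$. The sample has the same joint law with $\tau$ as with $\sigma$. Hence, for any estimator $\hat H$, the triangle inequality and (5.3) give

$$2E\|\hat H-F_\sigma^{*m}\|\ge\frac18E\Big\|\frac1L\sum_i\xi_i\sigma_i(\delta_{u_i}-\delta_{v_i})\Big\|\ge\frac1{16}E\Big\|\frac1L\sum_i\sigma_i(\delta_{u_i}-\delta_{v_i})\Big\|.$$

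The last step is Jensen's inequality, conditionally on $\sigma$. Taking the supremum over $u_i,v_i$ proves (2.6).

For a class of sets, the upper bound follows from Theorem B(i) and the trivial bound $1$. For the lower bound, choose $d'=\min\{\lfloor d/2\rfloor,L\}$ disjoint pairs in a shattered set. Use each pair $\lfloor L/d'\rfloor$ times as $(u_i,v_i)$, and take $u_i=v_i$ for the remaining $i$. Shattering and Khinchine's inequality give

$$r(L)\ge\frac{d'}L\,E|\varepsilon_1+\dots+\varepsilon_{\lfloor L/d'\rfloor}|\ge c\,(d'/L)^{1/2}.\qquad\square$$

PROOF OF THEOREM 4. By (5.1),

$$\Delta(n,m+m')\le\Delta(n,m)+\Delta(n,m'). \tag{5.4}$$

Let $\bar M_k=\max\{M_n:2^k\le n<2^{k+1}\}$ and $L_k=\lfloor2^k/\bar M_k\rfloor$. Then $L_k/\log k\to\infty$, and $R(L_k)\to0$ by (2.3).

Put $s_k=\lceil2^k/k^2\rceil$. Among the positive integers up to $\bar M_k$, let $A_k$ consist of those not exceeding $s_k$, and $A_k'$ of the multiples of $s_k$. For large $k$, the set $A_k$ has at most $2^k$ elements, each with $\lfloor2^k/m\rfloor\ge k^2/2$. The set $A_k'$ has at most $k^2$ elements. For $\eta>0$ and large $k$, Theorem A therefore gives

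$$P\Big(\max_{m\in A_k\cup A_k'}\ \sup_{n\ge2^k}Z(n,m)>r(L_k)+\eta\Big)\le2^ke^{-k^2\eta^2}+k^2e^{-2L_k\eta^2}.$$

The right side is summable in $k$.

Every $m\le\bar M_k$ is a sum of at most two elements of $A_k\cup A_k'$. By the Borel–Cantelli lemma, (5.2) and (5.4), almost surely for all large $k$,

$$\max_{2^k\le n<2^{k+1}}\ \max_{m\le M_n}\Delta(n,m)\le50R(L_k)+2\eta.$$

Since $\eta$ is arbitrary, the theorem follows. □

## 6. Remarks.

Our bounds concern the law of a statistic at sample size $m$. Passing from $m$ to $n$ needs further information, such as the limit law in Corollary 2, just as it does for subsampling.

For the mean, the results separate two costs of the remedy proposed in [2]. Suppose that $F$ has mean $\mu$, and let $Q_m(y)=\sup_xF^{*m}((x,x+y])$. Let $Y_1,\dots,Y_m$ be the resample. By the triangle inequality, the Kolmogorov distance between the bootstrap law of $\sum_1^m(Y_i-\bar X_n)$ and the law of $\sum_1^m(X_i-\mu)$ differs from

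$$Q_m\big(m|\bar X_n-\mu|\big)$$

by at most $\Delta(n,m)$, computed for half-lines. By (2.5), $E\Delta(n,m)\le C(m/n)^{1/2}$ however heavy the tails are. Any error of larger order comes from centering at $\bar X_n$.

Condition (2.3) can be checked by entropy. Let $\mathcal N(\delta)$ be the supremum of the $\delta$-covering numbers in $L^1(Q)$ of the sections of a given length. The supremum is over all lengths, all finitely supported probability measures $Q$ and all statistics under consideration. Taking $Q$ uniform on the $u_i$ and $v_i$, Theorem B(iii) gives

$$r_h(N)\le\inf_{0<\delta\le1}\Big\{2\delta+\Big(\frac{2\log(2\mathcal N(\delta))}N\Big)^{1/2}\Big\}.$$

Let $\delta_j=\inf\{\delta:2\log(2\mathcal N(\delta))\le2^{2^{j-1}}\}$. At $N=2^{2^j}$ the bound is at most $2\delta_j+2^{-2^{j-2}}$. Since $\sum_j\delta_j=\int_0^1\#\{j:\delta_j>\delta\}\,d\delta$, this bound satisfies (2.3) whenever

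$$\int_0^1\log\log\log\big(16+\mathcal N(\delta)\big)\,d\delta<\infty.$$

The usual entropy condition for a uniform central limit theorem has a square root of a logarithm where this one has three logarithms.

Theorem 1 is also a finite form of de Finetti's theorem. If $X_1,\dots,X_n$ are exchangeable, then $Eh(X_1,\dots,X_m)=EUh$, while $EVh$ is the expectation of $h$ under a mixture of i.i.d. laws. Their difference is bounded by the right side of (2.2). For unrestricted $h$ on a general space, such an approximation requires $m=o(n^{1/2})$ (Diaconis and Freedman [6]).

Finally, Theorem 2 identifies the bounds on $r_h$ that guarantee consistency. It does not give a necessary condition for an individual statistic. On a fixed finite space, for example, [6] gives $|Vh-Uh|=O(m/n)$ for every $h$.

## APPENDIX

The first result rests on Hoeffding's representation of a $U$-statistic [9].

**THEOREM A.** *Let $\mathcal H$ be a countable class of symmetric measurable functions from $\mathcal X^m$ to $[0,1]$, and let $X_1,X_2,\dots$ be i.i.d. with law $F$. Let $Z_n=\sup_{\mathcal H}|Uh-F^mh|$, computed from $X_1,\dots,X_n$. With $L=\lfloor n/m\rfloor$, put*

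$$Z'=\sup_{\mathcal H}\Big|\frac1L\sum_{l=1}^Lh(X_{(l-1)m+1},\dots,X_{lm})-F^mh\Big|,\qquad g=EZ'.$$

*Then $EZ_n\le g$, and for $\eta>0$,*

$$P\Big(\sup_{n'\ge n}Z_{n'}>g+\eta\Big)\le e^{-2L\eta^2}.$$

PROOF. Averaging the block mean over all permutations of $X_1,\dots,X_n$ gives $Uh$. By Jensen's inequality, $E\Phi(Z_n)\le E\Phi(Z')$ for every increasing convex $\Phi$. Changing one block changes $Z'$ by at most $1/L$, so $Ee^{s(Z'-g)}\le e^{s^2/(8L)}$ for $s>0$ (McDiarmid [13]). Since $U$-statistics are reversed martingales, $e^{sZ_{n'}}$ is a reversed submartingale. Doob's inequality with $s=4L\eta$ finishes the proof. □

For a bounded class $\mathcal G$ of real functions and fixed points $u_1,\dots,u_N$, write

$$\mathcal A(\mathcal G)=E\sup_{f\in\mathcal G}\Big|\frac1N\sum_{i=1}^N\varepsilon_if(u_i)\Big|.$$

**THEOREM B.** (i) *If $\mathcal G$ consists of the indicators of a class of VC dimension at most $d$, $d\ge1$, then $\mathcal A(\mathcal G)\le C(d/N)^{1/2}$.*

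(ii) *If $\Phi$ is $K$-Lipschitz and $\Phi(0)=0$, then $\mathcal A(\Phi\circ\mathcal G)\le2K\mathcal A(\mathcal G)$.*

(iii) *If $\mathcal G$ has $M$ members, all with values in $[-1,1]$, then $\mathcal A(\mathcal G)\le(2\log(2M)/N)^{1/2}$.*

Part (i) follows from Corollary 2.2.8 and Theorem 2.6.4 of van der Vaart and Wellner [18]. Part (ii) is Theorem 4.12 of Ledoux and Talagrand [12]. Part (iii) is the usual bound on the maximum of $2M$ sub-Gaussian variables.

## REFERENCES

[1] ARCONES, M. A. and GINÉ, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 457–481.

[2] ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

[3] BICKEL, P. J., GÖTZE, F. and VAN ZWET, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7** 1–31.

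[4] BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

[5] DEL BARRIO, E., JANSSEN, A. and PAULY, M. (2013). The $m(n)$ out of $k(n)$ bootstrap for partial sums of St. Petersburg type games. *Electron. Commun. Probab.* **18**, no. 91, 1–10.

[6] DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

[7] FOURNIER, N. and GUILLIN, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** 707–738.

[8] HALL, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

[9] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[10] KNIGHT, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* **17** 1168–1175.

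[11] LASKOWSKI, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc. (2)* **45** 377–384.

[12] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[13] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

[14] MINSKER, S. and YAO, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

[15] POLITIS, D. N. and ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

[16] ROMANO, J. P. and SHAIKH, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Ann. Statist.* **40** 2798–2822.

[17] SISASK, O. (2018). Convolutions of sets with bounded VC-dimension are uniformly continuous. arXiv:1802.02836.

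[18] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[19] VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
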